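# Order, Not Duration: Sample Complexity of Causal Discovery in Equal-variance Systems with Long-term Carry-over Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects carry over for a long time, the unobserved past confounds every finite recording. We ask how much data is needed to recover the causal graph anyway. We consider stationary linear systems on $d$ variables with an acyclic summary graph, i.i.d. Gaussian noise of equal variance, and kernels that obey a linear recurrence of order $h$. For fixed bounds on in-degree and edge strength, we prove two minimax results.

First, one trajectory of length $\Theta(h+\log d)$ is necessary and sufficient, however long the effects last. Second, suppose that only independent windows of length $w$ are recorded, with $d$ fixed. No number of windows suffices for $w\le h$. At $w=h+1$ the required number is $\exp(\Theta(\sqrt h))$, and it is polynomial in $h$ if and only if $w-h=\Omega(h/\log h)$.

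One algorithm attains all the upper bounds, in polynomial time for fixed in-degree. It also learns systems with monotone kernels, bounded kernel energy and bounded variances from $O(\log d)$ time steps, with no recurrence. Finally, $h+1$ time steps identify the graph of nonlinear acyclic systems with $h$-dimensional memory states, under regularity conditions on the mechanisms and on a common additive noise law.

## 1 INTRODUCTION

Temporal causal discovery asks which variables of a time series drive which others. Most methods fix a largest lag. Yet advertising, medication and rainfall all have effects that fade without ending, and the part of the past that lies outside the recording then acts as a hidden confounder.

Li et al. (2026) modeled this problem with kernels of unlimited length that satisfy a linear recurrence of order $h$. They proposed that $h$ lags of history are enough to recover the graph. The proposal separates the *order* of a memory from its *duration*: an exponential kernel has order one even if its half-life is a million steps. Their work gives no finite-sample guarantee, and it leaves open both kernels without a recurrence and nonlinear mechanisms.

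Our goal is to determine the statistical price of carry-over. Must a recording outlast the memory? And if only short windows can be recorded, how many are needed?

In this paper, we show that the order sets the price. We score a candidate parent set by regressing whole windows on whole windows and discarding the $h$ largest singular values of the residual. The history occupies at most $h$ directions, while a missing parent leaves a trace in all of them. That trace can be extremely faint when the window is barely longer than $h$, and we prove that no estimator avoids the resulting cost.

Our contributions are as follows. The first three concern acyclic linear systems with equal-variance white Gaussian noise, and fixed bounds on in-degree and edge strength.

- **One trajectory.** The minimax length is $\Theta(h+\log d)$. No bound on decay rate, mixing time or variance is needed (Theorems 1 and 4).
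- **Short windows.** For fixed $d$ and $h<w\le2h$, the minimax number of independent windows is $\exp(\Theta(\min\{\sqrt h,\ h/(w-h)\}))$, up to factors polynomial in $h$ (Theorems 3 and 4).
- **No recurrence.** For monotone kernels with bounded energy and bounded variances, $O(\log d)$ time steps suffice (Theorem 2).
- **Nonlinear mechanisms.** Windows of length $h+1$ identify the graph for smooth, non-degenerate mechanisms with $h$-dimensional memory and regular i.i.d. additive noise (Theorem 5).

## 2 RELATED WORK

For static data, Peters & Bühlmann (2014) proved identifiability under equal noise variances. Ghoshal & Honorio (2018) and Chen et al. (2019) gave greedy algorithms, and Gao et al. (2022) established the optimal dependence of the sample size on dimension and in-degree. Our greedy step is the top-down search of Chen et al. with a different score.

For temporal data, PCMCI (Runge et al., 2019) and TiMINo (Peters et al., 2013) assume a finite lag order. Elvira (2026) notes that graph recovery under lag truncation remains poorly understood. The closest sample-complexity result is that of Veedu et al. (2024), who learn dynamical DAGs of in-degree $s$ from $\Theta(s\log(d/s))$ trajectory segments. They allow noise with a common colored spectrum. However, they assume bounded spectra and geometrically decaying correlations, and their segment length grows with the correlation time. We bound the total length without these assumptions and determine what happens when the segments are short.

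In system identification, a block QR step followed by a singular value decomposition is the basis of the subspace method of Verhaegen & Dewilde (1992). Our score borrows this idea. Learning without mixing (Simchowitz et al., 2018), rates governed by system order (Lee, 2020), many short trajectories (Tu et al., 2022) and exponential hardness (Tsiamis & Pappas, 2021) have been studied for parameter estimation and prediction. Our edge strength is built from partial directed coherence (Baccalá & Sameshima, 2001). The dimension count behind Theorem 5 is in the spirit of Takens (1981).

The model comes from Li et al. (2026). We do not use their limited-history theorem, because their residual score can prefer a wrong order (Remark 1).

## 3 THEORETICAL GUARANTEES

### 3.1 Notation and System Model

Let $\mathcal G$ be a directed acyclic graph on $d\ge3$ nodes. Write $\mathrm{pa}(j)$ for the parents of $j$, and $\mathrm{nd}(j)$ for its non-descendants, excluding $j$ itself. We observe the stationary solution of

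$$X_j[t]=\sum_{i\in\mathrm{pa}(j)}\ \sum_{\tau\ge0}g_{ij}(\tau)X_i[t-\tau]+\epsilon_j[t],\qquad t\in\mathbb Z. \tag{1}$$

The noise variables are i.i.d. $\mathcal N(0,1)$. Our algorithm is invariant under a common rescaling, so the common variance need not be known. Each kernel $g_{ij}$ is real and absolutely summable, and it is nonzero exactly when $i\to j$ is an edge.

Put $\hat g_{ij}(z)=\sum_\tau g_{ij}(\tau)z^\tau$. The symbol $\int$ denotes the average over the unit circle, and $c,C$ denote positive absolute constants. The *strength* of an edge is

$$\gamma_{ij}=\exp\int\log\psi_{ij},\qquad\text{where}\quad \psi_{ij}=\frac{|\hat g_{ij}|^2}{1+\sum_k|\hat g_{ik}|^2}\in[0,1].$$

By Jensen's formula, every edge has positive strength. Throughout, $s,h\ge1$ are integers, $0<\gamma\le e^{-7}$, $L=\log(1/\gamma)$ and $0<\delta<1$.

**Assumption 1** (Sparsity and strength). *Every node has at most $s$ parents, and every edge has strength at least $\gamma$.*

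**Assumption 2** (Order $h$). *For each node $j$ there are reals $k_{j1},\dots,k_{jh}$ such that $g_{ij}(\tau)=\sum_{q=1}^hk_{jq}\,g_{ij}(\tau-q)$ for all $i$ and all $\tau\ge h+1$.*

The recurrence coefficients are unknown. Li et al. additionally require one recurrence for all nodes, and $g_{ij}(\tau)\ne0$ at every lag of every edge. We call such systems *standard*. Our upper bounds do not need these two conditions, and our lower bounds hold with them.

**Lemma 1.** *Every edge satisfies $\gamma_{ij}\ge g_{ij}(0)^2/(1+\sum_k\|g_{ik}\|_2^2)$. If all kernels leaving $i$ are monotone sequences, then also $\gamma_{ij}\ge g_{ij}(0)^2/(2+2\sum_kg_{ik}(0)^2)$.*

Thus slow decay need not weaken an edge. For kernels $\beta_{ij}\rho_{ij}^{\tau}$ with $0\le\rho_{ij}<1$, the second bound does not involve the decay rates.

**Objective.** We wish to recover $\mathcal G$ exactly, either from one trajectory $X[1],\dots,X[T]$ or from $n$ independent windows, each distributed as $X[1],\dots,X[w]$.

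### 3.2 Scoring Parent Sets

Let $x_j=(X_j[1],\dots,X_j[w])^\top$, and let $e_j$ be the corresponding noise vector. Splitting (1) at time zero gives

$$x_j=\sum_{i\in\mathrm{pa}(j)}G_{ij}x_i+\zeta_j+e_j,\qquad \zeta_j[t]=\sum_i\sum_{u\ge0}g_{ij}(t+u)X_i[-u], \tag{2}$$

where the $G_{ij}$ are lower triangular Toeplitz matrices. The vector $\zeta_j$ is the historical confounder.

Let the rows of $Y_j\in\mathbb R^{n\times w}$ be the observed windows of variable $j$. For a set $S$, let $Y_S$ contain the blocks $Y_i$, $i\in S$, side by side.

**Definition 1** (Trimmed score).

$$\mathrm{Score}(j\mid S)=\min_{B,\ \operatorname{rank}Z\le h}\|Y_j-Y_SB-Z\|_F^2 .$$

Let $P_S$ be the orthogonal projection onto the column space of $Y_S$. By the Eckart–Young theorem, the score is the sum of the $w-h$ smallest eigenvalues of $Y_j^\top(I-P_S)Y_j$.

A pair $(j,S)$ is *admissible* if $S\subseteq\mathrm{nd}(j)$ and $|S|\le s$. It is *complete* if also $S\supseteq\mathrm{pa}(j)$. For an even function $\psi\ge0$ on the circle, let $\mathcal T_w(\psi)$ be the covariance matrix of $w$ consecutive values of a stationary process with spectral density $\psi$. Thus $a^\top\mathcal T_w(\psi)a=\int|\hat a|^2\psi$, where $\hat a(z)=\sum_ta_tz^{w-t}$.

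**Lemma 2.** *The following hold for every window length $w$.*

*(a) Under Assumption 2, $\zeta_j$ lies in a fixed subspace of dimension at most $h$.*

*(b) If $(j,S)$ is admissible and $i\in\mathrm{pa}(j)\setminus S$, then $\mathrm{Cov}(x_j\mid x_S)\succeq I+\mathcal T_w(\psi_{ij})$.*

**Remark 1.** Theorem 6 of Li et al. asserts that, after regression on $h$ lags, the true order minimizes the sum of residual variances. This can fail in the population limit.

Take $h=1$ and the chain $1\to2\to3$, with $g_{12}(\tau)=2^{-\tau}$ and $X_3[t]=X_2[t]/5+\epsilon_3[t]$. Given $X_1[t]$ and $X[t-1]$, the variance of $X_2[t]$ is $v=17/16$, and that of $X_3[t]$ is $a=1+v/25\in(1,v)$. The true order scores $2+v$, while the order $(1,3,2)$ scores $1+a+v/a$. The latter is smaller by $(a-1)(v-a)/a$. The strict inequality survives setting $g_{23}(\tau)=\varepsilon2^{-\tau}$ for $\tau\ge1$ and small $\varepsilon\neq0$, which makes the system standard.

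### 3.3 Causal Skeleton Recovery

Let $0<\mu\le1$. Call the scores *$\mu$-separated* if, after division by one common positive number, every complete pair scores within $\mu/10$ of $1$ and every other admissible pair scores at least $1+\mu/2$.

**Lemma 3.** *Suppose the scores are $\mu$-separated. Let $O$ be a proper subset of the nodes that is closed under taking parents. Among pairs with $j\notin O$, $S\subseteq O$ and $|S|\le s$, keep those scoring at most $1+\mu/3$ times the minimum. Then every kept pair with the smallest $|S|$ has $S=\mathrm{pa}(j)$.*

Iterating this rule from $O=\emptyset$ recovers $\mathcal G$. We call the resulting algorithm TRIM (Section 4).

### 3.4 Historical Confounding in One Trajectory

For one trajectory, the rows of $Y_j$ are all $n=T-w+1$ overlapping windows. Put $b=\lceil1500/\gamma\rceil$.

**Theorem 1** (Duration-free recovery). *Under Assumptions 1 and 2, TRIM with $w=bh$ and $\mu=\gamma$ recovers $\mathcal G$ with probability at least $1-\delta$ whenever*

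$$T\ \ge\ C\gamma^{-2}\big(s(h+\log d)+\log(1/\delta)\big).$$

The trajectory may be arbitrarily short compared with the half-life of the effects. The same algorithm also works without a recurrence.

**Theorem 2** (Monotone carry-over). *Suppose Assumption 1 holds and all kernels are monotone. Suppose also that $\mathrm{Var}\,X_j[0]\le V$ and $\sum_i\|g_{ij}\|_2^2\le V$ for all $j$. Then TRIM with $h=\lceil8b^3sV^2\log(4d/\delta)\rceil$, $w=bh$ and $\mu=\gamma$ recovers $\mathcal G$ with probability at least $1-\delta$ whenever*

$$T\ \ge\ C\gamma^{-5}s^2V^2\log(d/\delta).$$

### 3.5 Historical Confounding in Short Windows

For $h<w\le2h$, define

$$D=\min\Big\{\sqrt{hL},\ \frac{hL}{w-h}\Big\},\qquad \mu_w=\gamma\exp\Big(-\min\Big\{8\sqrt{hL},\ \frac{hL}{w-h}\Big\}\Big).$$

Note that $\mu_w\ge\gamma e^{-8D}$ and $\mu_{2h}\ge\gamma^2$.

**Lemma 4.** *Let $h<w\le 2h$. If $\psi$ is even, $0\le\psi\le1$ and $\int\log\psi\ge-L$, then the $w-h$ smallest eigenvalues of $\mathcal T_w(\psi)$ have mean at least $\mu_w$.*

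**Theorem 3** (Recovery from limited history). *Under Assumptions 1 and 2, let $h<w\le2h$. TRIM with $\mu=\mu_w$ recovers $\mathcal G$ from $n$ independent windows with probability at least $1-\delta$ whenever*

$$n\ \ge\ C\mu_w^{-2}\big(s(h+\log d)+\log(1/\delta)\big).$$

*Here $\mu_w^{-2}\le\gamma^{-2}e^{16D}$.*

The exponent $D$ is unavoidable. A nonzero filter of order $h$ cannot delay its input by more than $h$ steps. It can almost do so, however, if it suppresses a narrow band of frequencies. Below, the degree of a rational function is the larger of the degrees of its numerator and denominator.

**Lemma 5** (Delay beyond the order). *Let $h<w\le2h$. There are real rational functions $\phi,f$, with no poles in the closed unit disc and with $\deg\phi+\deg f\le h$, such that:*

1. *$|\phi|=1$ and $|f|\le1/4$ on the unit circle;*
2. *$f(0)^2\ge2\gamma$;*
3. *the first $w$ Taylor coefficients of $f\phi$ are at most $3e^{-D/2048}$ in absolute value.*

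**Theorem 4** (The price of limited history). *Let $s\ge2$. Suppose an estimator recovers $\mathcal G$ with probability at least $3/4$ for every standard system satisfying Assumptions 1 and 2.*

*(a) If it uses $n$ independent windows of length $w$, then $w>h$.*

*(b) If moreover $w\le2h$, then $n\ge c\,h^{-2}e^{D/1024}\log d$.*

*(c) If it uses one trajectory, then $T\ge c\,(h+\gamma^{-2}\log d)$.*

**Corollary 1.** *Fix $s\ge2$ and $\gamma$, and consider all systems satisfying Assumptions 1 and 2, with success probability $3/4$. The minimax length of one trajectory is $\Theta(h+\log d)$. If $d$ is also fixed and $h\to\infty$, the minimax number $n^*$ of independent windows satisfies:*

| Window length | $n^*$ |
|---|---|
| $w\le h$ | $\infty$ |
| $1\le w-h\le\sqrt h$ | $\exp(\Theta(\sqrt h))$ |
| $\sqrt h\le w-h=o(h/\log h)$ | $\exp(\Theta(h/(w-h)))$ |
| $w-h=\Omega(h/\log h)$ | $h^{O(1)}$ |

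This follows directly from Theorems 1, 3 and 4, since windows longer than $2h$ can be truncated.

### 3.6 Nonlinear Mechanisms

The dimension count in Lemma 2(a) does not depend on linearity. On an acyclic graph, consider

$$X_j[t]=F_{jt}\big(H_j,\ X_{\mathrm{pa}(j)}[1],\dots,X_{\mathrm{pa}(j)}[t]\big)+\epsilon_j[t],\qquad1\le t\le w, \tag{3}$$

with $F_{jt}=0$ when $j$ has no parents. The hidden state $H_j\in\mathbb R^h$ carries the whole influence of the past on node $j$. The states have an arbitrary joint law and are independent of the noise inside the window. This covers recurrent mechanisms with $h$ internal coordinates.

**Theorem 5** (Nonlinear limited-history identifiability). *Consider systems (3) with the following properties.*

- *The noise is i.i.d. across nodes and times. Its unknown law has a density, and its characteristic function is nonzero on a dense set.*
- *Every $F_{jt}$ is $C^1$. For every edge $i\to j$, time $t$ and value of $H_j$, the derivative $\partial F_{jt}/\partial X_i[t]$ is nonzero at Lebesgue-almost all parent values.*

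*If $w\ge h+1$, two such systems with the same window law have the same graph. This fails for $w\le h$.*

## 4 TRIM

TRIM takes the parameters $h,s,w,\mu$ and has three stages.

**Windowing.** Arrange the windows of each variable as the rows of $Y_j$.

**Scoring.** For a pair $(j,S)$, compute a QR decomposition of $[Y_S,Y_j]$ and take the last $w\times w$ diagonal block of $R$. The score is the sum of its squared singular values, omitting the largest $h$.

**Structure recovery.** Start from $O=\emptyset$. Select $(j,S)$ by the rule of Lemma 3, report $S$ as the parent set of $j$, and add $j$ to $O$. Repeat until $O$ contains every node.

At most $d^{s+1}$ scores are computed, so the running time is polynomial for fixed $s$. The algorithm never estimates recurrence coefficients or decay rates.

## 5 LIMITATIONS

The finite-sample results assume linear mechanisms, white Gaussian noise of equal variance, and no feedback or self-loops. TRIM needs bounds on in-degree, edge strength and either the order or $V$. Theorem 5 gives identifiability without a rate.

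The lower bounds are worst-case statements and use finely tuned kernels. The constants in the exponents of Theorems 3 and 4 are far apart, and we have not optimized them. We do not prove that the dependence on $s$, or the factor $\gamma^{-2}$ multiplying $h$, is optimal. We report no experiments.

## 6 CONCLUSION

In equal-variance linear Gaussian systems with fixed in-degree and edge strength, the cost of long-term carry-over depends on its order and not on its duration. One trajectory of length proportional to $h+\log d$ suffices. Windows of length $h+1$ also suffice, but $\exp(\Theta(\sqrt h))$ of them are needed in the worst case. An additional $\Theta(h/\log h)$ steps of history are necessary and sufficient to make this number polynomial.

## A APPENDIX

### A.1 Proofs for the Theoretical Guarantees

We use three standard facts.

**(F1)** Let $p$ be analytic in the unit disc and continuous on its closure. Then $\log|p(z_0)|\le\int\mathcal P_{z_0}\log|p|$, where the Poisson kernel satisfies $\int\mathcal P_{z_0}=1$ and $0<\mathcal P_{z_0}\le\frac{1+|z_0|}{1-|z_0|}$. In particular, $\log|p(0)|\le\int\log|p|$.

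**(F2)** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\lambda^2)}$ (Boucheron et al., 2013).

**(F3)** For $n'\ge w$, all singular values of an $n'\times w$ standard Gaussian matrix lie within $\sqrt w+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).

#### A.1.1 Proof of Lemma 1

Apply (F1) to the numerator of $\psi_{ij}$. Apply Jensen's inequality and Parseval's identity to its denominator. This gives the first bound.

For the second, first multiply numerator and denominator by $|1-z|^2$. A monotone summable kernel has $\sum_{\tau\ge1}|g(\tau)-g(\tau-1)|=|g(0)|$, so $\int|(1-z)\hat g|^2\le2g(0)^2$. Also $\int|1-z|^2=2$. The same argument now gives the claim. ∎

#### A.1.2 Proof of Lemma 2

(a) For $t\ge h+1$, Assumption 2 and (2) give $\zeta_j[t]=\sum_qk_{jq}\zeta_j[t-q]$. Hence $\zeta_j$ is a fixed linear function of its first $\min(h,w)$ entries.

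(b) Put $A=\mathrm{nd}(j)$ and $m_j=x_j-e_j$. The set $A$ is closed under taking parents, and $e_j$ is independent of $(m_j,x_S)$. It therefore suffices to show that

$$\Omega=a^\top m_j-\sum_{l\in S}\beta_l^\top x_l$$

has variance at least $\int|\hat a|^2\psi_{ij}$ for all vectors $a,\beta_l\in\mathbb R^w$.

The variable $\Omega$ is the output at time $w$ of a filter applied to $X_A$. Its transfer vector is $v_l=\hat a\hat g_{lj}-\hat\beta_l$, where $\beta_l=0$ for $l\notin S$. In particular, $v_i=\hat a\hat g_{ij}$.

As a filter of the noise $\epsilon_A$, it has transfer vector $u=(I-\hat g_{AA})^{-1}v$. Hence $v_i=u_i-\sum_{k\in A}\hat g_{ik}u_k$, and Cauchy–Schwarz gives $|v_i|^2\le(1+\sum_k|\hat g_{ik}|^2)\|u\|^2$. Therefore

$$\mathrm{Var}\,\Omega=\int\|u\|^2\ge\int|\hat a|^2\psi_{ij}.\qquad∎$$

#### A.1.3 Proof of Lemma 3

Since $O$ is closed under taking parents, all pairs considered are admissible. By acyclicity, at least one is complete. The normalized minimum thus lies in $[1-\mu/10,1+\mu/10]$. We have

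$$1+\tfrac\mu{10}\le(1+\tfrac\mu3)(1-\tfrac\mu{10}),\qquad(1+\tfrac\mu3)(1+\tfrac\mu{10})<1+\tfrac\mu2 .$$

So exactly the complete pairs are kept. If $(j,S)$ is kept, then so is $(j,\mathrm{pa}(j))$, and the claim follows. ∎

#### A.1.4 Proof of Theorem 1

The main step shows that the trimmed regression removes little of a noise sequence, however large the signal added to it.

**Lemma 6.** *Let $0<\varepsilon\le1/2$, $w\ge h/\varepsilon$ and $n\ge sw/\varepsilon$, and put $U=\sqrt{nw}$. Let $\xi\in\mathbb R^{n+w-1}$ be centered Gaussian with covariance $\preceq2I$ and all variances equal to $v$. Let $\Xi\in\mathbb R^{n\times w}$ have entries $\Xi_{ta}=\xi_{t+a-1}$. Fix $F\in\mathbb R^{n\times w}$ and an orthogonal projection $P$ of rank at most $sw$. With probability at least $1-8e^{-\varepsilon^2n/4}$,*

$$\|\Xi\|_F\le(\sqrt v+3\varepsilon)U\qquad\text{and}\qquad\min_{\operatorname{rank}Z\le h}\|(I-P)(F+\Xi-Z)\|_F^2\ge(v-150\varepsilon)U^2 .$$

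*Proof.* Put $Q=I-P$. Write $QF=Z_0+R_0$, where $Z_0$ is a best approximation of rank at most $h$. Define

$$\|\Xi\|_{(2h)}=\max\{\langle W,\Xi\rangle:\operatorname{rank}W\le2h,\ \|W\|_F\le1\}.$$

Its square is the sum of the $2h$ largest eigenvalues of $\Xi^\top\Xi$.

Consider the four quantities $\|\Xi\|_F$, $\|P\Xi\|_F$, $\|\Xi\|_{(2h)}$ and $\langle R_0,\Xi\rangle/\|R_0\|_F$, omitting the last if $R_0=0$. Since $\|\Xi\|_F\le\sqrt w\|\xi\|$, each is a $\sqrt{2w}$-Lipschitz function of a standard Gaussian vector. We bound their means, using $n\ge h/\varepsilon^2$.

- We have $\mathbb E\|\Xi\|_F^2=vU^2$. By (F2), $\mathbb E\|\Xi\|_F$ is within $\sqrt{2w}\le\sqrt2\,\varepsilon U$ of $\sqrt v\,U$.
- Each column of $\Xi$ has covariance $\preceq2I$, so $\mathbb E\|P\Xi\|_F^2\le2sw^2\le2\varepsilon U^2$.
- We have $\mathbb E\,\Xi^\top\Xi\preceq2nI$. Each entry of $\Xi^\top\Xi$ is a quadratic form $\xi^\top J\xi$ with $\|J\|_F^2=n$, so its variance is at most $8n$. Hence
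$$\mathbb E\|\Xi\|_{(2h)}^2\le4hn+\sqrt{2h}\;\mathbb E\|\Xi^\top\Xi-\mathbb E\,\Xi^\top\Xi\|_F\le4hn+4w\sqrt{hn}\le8\varepsilon U^2 .$$
- The last quantity has mean zero.

Apply (F2) with $t=\varepsilon U$. With the stated probability,

$$\big|\|\Xi\|_F-\sqrt v\,U\big|\le3\varepsilon U,\quad\|P\Xi\|_F\le3\sqrt\varepsilon\,U,\quad\|\Xi\|_{(2h)}\le4\sqrt\varepsilon\,U,\quad|\langle R_0,\Xi\rangle|\le\varepsilon U\|R_0\|_F .$$

Now let $Z$ have rank at most $h$, and put $W=Q(F-Z)$. By optimality of $Z_0$, we have $\|R_0\|_F\le\|W\|_F$. So $W-R_0=Z_0-QZ$ has rank at most $2h$ and norm at most $2\|W\|_F$. It follows that $|\langle W,\Xi\rangle|\le9\sqrt\varepsilon\,U\|W\|_F$. Consequently,

$$\|Q(F+\Xi-Z)\|_F^2=\|W\|_F^2+2\langle W,\Xi\rangle+\|\Xi\|_F^2-\|P\Xi\|_F^2\ \ge\ \|\Xi\|_F^2-90\varepsilon U^2 .$$

Finally, $\|\Xi\|_F^2\ge(v-9\varepsilon)U^2$ because $v\le2$. ∎

*Proof of Theorem 1.* Take $\varepsilon=1/b$, so that $150\varepsilon\le\gamma/10$. For large $C$, the hypothesis gives $n\ge sw/\varepsilon$ and $8d^{s+1}e^{-\varepsilon^2n/4}\le\delta/2$. Fix an admissible pair $(j,S)$.

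*Complete pairs.* The noise of $j$ is independent of the entire process $X_{\mathrm{nd}(j)}$. Condition on that process, and apply Lemma 6 with $P=P_S$, with $\xi$ the noise of $j$, and with $F=Y_j-\Xi$. Since $v=1$, the score is at least $(1-\gamma/10)U^2$.

Equation (2) applies to every row, with the same matrices $G_{ij}$. So $Y_j=Y_SB+Z_j+\Xi$ for some $B$, where the rows of $Z_j$ are the historical terms of the successive windows. The subspace in Lemma 2(a) is the same for all rows. Therefore

$$\text{the Frobenius distance from }Z_j\text{ to the matrices of rank at most }h\text{ is at most }\varepsilon U. \tag{4}$$

In fact this distance is zero. By (4), the score is at most $(1+4\varepsilon)^2U^2\le(1+\gamma/10)U^2$.

*Incomplete pairs.* Let $i\in\mathrm{pa}(j)\setminus S$, and apply Lemma 2(b) with window length $T$. Conditionally on the observed trajectory of $X_S$, the trajectory of $X_j$ is Gaussian with covariance $\succeq\mathcal T_T(1+\psi_{ij})$. It therefore has the law of an independent sum $y+\xi$ with $\xi\sim\mathcal N(0,\mathcal T_T(1+\psi_{ij}))$.

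This covariance is $\preceq2I$. By Jensen's inequality, its diagonal entries equal $v=1+\int\psi_{ij}\ge1+\gamma$. Condition also on $y$ and apply Lemma 6. The score is at least $(1+0.9\gamma)U^2$.

There are at most $d^{s+1}$ admissible pairs. So the scores are $\gamma$-separated with probability at least $1-\delta/2$, and Lemma 3 applies. ∎

#### A.1.5 Proof of Theorem 2

The previous proof used Assumption 2 only through (4). For the chosen $h$, the length condition of Theorem 1 holds when $C$ is large. It remains to prove (4) for all $j$ with probability at least $1-\delta/2$.

By monotonicity, $\sum_{u\ge0}|g_{ij}(t+u+1)-g_{ij}(t+u)|=|g_{ij}(t)|$. The triangle inequality in $L^2$ then gives

$$\sum_t\mathbb E(\zeta_j[t+1]-\zeta_j[t])^2\le V\sum_t\Big(\sum_i|g_{ij}(t)|\Big)^2\le sV^2 .$$

Split each row of $Z_j$ into $h$ blocks of length $b$, and replace every entry by the first entry of its block. The resulting matrix $\bar Z_j$ has rank at most $h$. By Cauchy–Schwarz and stationarity, $\mathbb E\|Z_j-\bar Z_j\|_F^2\le nb^2sV^2$.

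The norm of a centered Gaussian vector is a Lipschitz function of a standard one, with constant at most its root mean square. So (F2) gives, with probability at least $1-\delta/(2d)$,

$$\|Z_j-\bar Z_j\|_F^2\le8nb^2sV^2\log(4d/\delta)\le nh/b=\varepsilon^2U^2 .$$

A union bound over $j$ finishes the proof. ∎

#### A.1.6 Proof of Lemma 4

Put $r=w-h$. We prove the two bounds contained in $\mu_w$.

The first is the classical Szegő–Kolmogorov argument. The determinant of $\mathcal T_w(\psi)$ is a product of $w$ successive prediction error variances. Each has the form $\int|p|^2\psi$ for a polynomial with $p(0)=1$. By Jensen's inequality and (F1), each is at least $\exp\int\log(|p|^2\psi)\ge\gamma$.

All eigenvalues are at most $1$, so the $r$ smallest have product at least $\gamma^w$. Their mean is therefore at least $\gamma^{w/r}=\gamma e^{-hL/r}$.

For the second bound, let $\|a\|=1$ and $x>0$. By Parseval's identity, some $z_0$ with $|z_0|=e^{-x}$ has $|\hat a(z_0)|^2\ge e^{-2wx}$. Its Poisson kernel is at most $\kappa=1+2/x$. Jensen's inequality, (F1) and $\log\psi\le0$ give

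$$\int|\hat a|^2\psi\ \ge\ \kappa^{-1}\exp\int\mathcal P_{z_0}\log(|\hat a|^2\psi)\ \ge\ \kappa^{-1}e^{-2wx-\kappa L}\ \ge\ \gamma e^{-4hx-4L/x}.$$

The last step uses $\kappa\le e^{2/x}$, $L\ge1$ and $w\le2h$. Taking $x=\sqrt{L/h}$ shows that every eigenvalue is at least $\gamma e^{-8\sqrt{hL}}$. ∎

#### A.1.7 Proof of Theorem 3

Fix an admissible pair and put $\Sigma=\mathrm{Cov}(x_j\mid x_S)$. If the pair is complete, then $\Sigma=I+\mathrm{Cov}(\zeta_j\mid x_S)$, and its $w-h$ smallest eigenvalues equal $1$ by Lemma 2(a). Otherwise their mean is at least $1+\mu_w$, by Lemmas 2(b) and 4.

Given $Y_S$, the matrix $Y_j^\top(I-P_S)Y_j$ has the law of $\Sigma^{1/2}\Gamma^\top\Gamma\Sigma^{1/2}$. Here $\Gamma$ is an $n'\times w$ standard Gaussian matrix with $n-sw\le n'\le n$. Apply (F3) with $t^2=2\log(2d^{s+1}/\delta)$. For large $C$, with probability at least $1-\delta$, all admissible pairs satisfy

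$$(1-\mu_w/10)\,n\Sigma\ \preceq\ Y_j^\top(I-P_S)Y_j\ \preceq\ (1+\mu_w/10)\,n\Sigma .$$

Ordered eigenvalues are monotone in the semidefinite order. So the scores, divided by $n(w-h)$, are $\mu_w$-separated, and Lemma 3 applies. ∎

#### A.1.8 Proof of Lemma 5

If $D\le1024L$, take $\phi=z^h$ and $f=\sqrt{2\gamma}$. Then $f\le\sqrt2\,e^{-D/2048}$, and all three properties hold.

Assume now that $D>1024L$. Put

$$r=w-h,\qquad m=\lfloor D/1024\rfloor,\qquad q=r+m,\qquad R=16q/w .$$

The assumption gives $m\ge7$, $r<h/1024$ and $L<h$. The last inequality gives $m<h/1024$. In particular, $2q+1<w$.

*Construction.* Let $\alpha_k=e^{-m/w}e^{2\pi\mathrm ik/w}$, and define

$$\Theta(z)=\frac{z^w-e^{-m}}{1-e^{-m}z^w}=\prod_{k\bmod w}\frac{z-\alpha_k}{1-\bar\alpha_kz},\qquad B(z)=\prod_{|k|\le q}\frac{z-\alpha_k}{1-\bar\alpha_kz},$$

$$\phi=\frac\Theta B,\qquad f(z)=\frac14\Big(\frac{1-z}{1+8R-z}\Big)^m .$$

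Both $\phi$ and $f$ are real and have no poles in the closed disc. Their degrees sum to $w-(2q+1)+m\le h$.

*Property 1.* The function $\phi$ is a Blaschke product, so $|\phi|=1$ on the circle. For $|z|\le1$ we have $\mathrm{Re}(1-z)\ge0$, and hence

$$|1+8R-z|\ge\max\{|1-z|,\ 8R\}. \tag{5}$$

Thus $|f|\le1/4$.

*Property 2.* By the definition of $D$, both $mr$ and $m^2$ are at most $hL/1024$. So $8Rm=128m(r+m)/w\le L/4$. Therefore $f(0)^2\ge e^{-L/2}/16\ge2\gamma$, because $L\ge7$.

*Property 3.* Let $0\le\tau<w$. On the circle, $|B|=1$ and $|\Theta-z^w|\le2e^{-m}/(1-e^{-m})\le3e^{-m}$. So the $\tau$-th Taylor coefficient of $f\phi$ differs by at most $\frac34e^{-m}$ from

$$I_\tau=\frac1{2\pi\mathrm i}\oint_{|z|=1}z^{w-\tau-1}\frac{f(z)}{B(z)}\,dz .$$

The only poles of the integrand in the disc are the $\alpha_k$ with $|k|\le q$. They satisfy $|\alpha_k-1|\le(m+2\pi q)/w\le R/2$. We may therefore move the contour to the boundary of the convex set

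$$K=\{z:\ |z|\le1,\ |z-1|\le R\}.$$

This boundary has length at most $2\pi$. By (5), $|f|\le\frac148^{-m}\le\frac14e^{-2m}$ on $K$.

On the part of $\partial K$ that lies on the unit circle, $|B|=1$. On the rest, $|z-\alpha_k|\ge R/2$ for all $|k|\le q$. Since $1-\bar\alpha z=(1-|\alpha|^2)+\bar\alpha(\alpha-z)$, we get there

$$\Big|\frac{1-\bar\alpha_kz}{z-\alpha_k}\Big|\le1+\frac{2m/w}{R/2}=1+\frac m{4q}.$$

There are $2q+1\le4q$ such factors, so $1/|B|\le e^m$ on $\partial K$. Hence $|I_\tau|\le\frac14e^{-m}$. The Taylor coefficient is thus at most $e^{-m}\le3e^{-D/1024}$ in absolute value. ∎

#### A.1.9 Proof of Theorem 4

**Step 1: two systems.** Let $\phi,f$ be as in Lemma 5. If $w\le h$, take instead $\phi=z^h$ and $f=\sqrt{2\gamma}$, so that the first $w$ coefficients of $f\phi$ vanish. Read $z$ as the backward shift. In both systems, $X_1=\epsilon_1$ and $X_2=(2+\phi)X_1+\epsilon_2$. The third equation is

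$$\mathsf M_0:\ X_3=(2+f\phi)X_1+\epsilon_3,\qquad\quad \mathsf M_1:\ X_3=\big(2-f(2+\phi)\big)X_1+fX_2+\epsilon_3 .$$

Only $\mathsf M_1$ has the edge $2\to3$.

All kernels can be written as $p/k$ with one common denominator $k$, where $k(0)=1$ and $\deg p,\deg k\le h$. Hence they share a recurrence of order $h$.

On the closed disc, the transfer functions leaving node 1 have modulus in $[1,3]$. The first bound of Lemma 1 is therefore at least $1/19$ for these edges, and at least $2\gamma/(1+1/16)$ for $2\to3$. Both numbers strictly exceed $\gamma$.

**Step 2: their divergence.** Pass to the coordinates $(X_1,\ X_2-2X_1,\ X_3-2X_1)$, an invertible change at each time. The two processes become

$$(\epsilon_1,\ \phi\epsilon_1+\epsilon_2,\ f\phi\epsilon_1+\epsilon_3)\qquad\text{and}\qquad(\epsilon_1,\ \phi\epsilon_1+\epsilon_2,\ f\epsilon_2+\epsilon_3).$$

Because $|\phi|=1$, their spectral densities agree except in the $(3,1)$ entry and its conjugate. That entry is $f\phi$ in the first process and $0$ in the second.

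Let $\Sigma_0,\Sigma_1$ be the window covariances, and let $\Delta=\Sigma_1-\Sigma_0$. Then $\Delta$ has at most $2w^2$ nonzero entries. Up to sign, each is one of the first $w$ Taylor coefficients of $f\phi$. In particular, the window laws coincide when $w\le h$.

At every frequency, the inverse transfer matrix of either process has squared Frobenius norm at most $5$. Hence $\Sigma_0,\Sigma_1\succeq I/5$. For $h<w\le2h$, bounding the Kullback–Leibler divergence of the window laws by its symmetrization gives

$$\mathrm{KL}(\mathsf M_1\,\|\,\mathsf M_0)\le\tfrac12\operatorname{tr}(\Sigma_0^{-1}\Delta\Sigma_1^{-1}\Delta)\le\tfrac{25}2\|\Delta\|_F^2\le900\,h^2e^{-D/1024}. \tag{6}$$

**Step 3: making the systems standard.** If $k$ is constant, replace it by $1-\eta z$ with small $\eta\ne0$. For every $\tau$, the $\tau$-th coefficient of $p/k$ is then a nonzero linear functional on the polynomials $p$ of degree at most $h$. For $\tau\le h$, take $p=z^\tau$ to see this. For $\tau>h$, the functional could vanish only if $h+1$ consecutive coefficients of $1/k$ vanished. The recurrence would then make $1/k$ a polynomial, which is impossible.

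Almost every numerator therefore gives a kernel that is nonzero at all lags. An arbitrarily small perturbation of the existing edges thus makes both systems standard, with the same denominator. The divergence and the first bound of Lemma 1 are continuous under this perturbation. So Assumption 1 is preserved, and the divergence changes by as little as we wish.

**Step 4: many copies.** Form $J=\lfloor d/3\rfloor$ independent triples and leave the remaining nodes isolated. Under hypothesis $0$, all triples follow $\mathsf M_0$. Under hypothesis $a\in\{1,\dots,J\}$, only triple $a$ is changed to $\mathsf M_1$. These systems are standard and have distinct graphs $\mathcal G_a$. Let $\mathbb Q_a$ be the corresponding law of the data.

The estimator errs with probability at most $1/4$ under $\mathbb Q_0$. So some $a\ge1$ has $\mathbb Q_0(\hat{\mathcal G}=\mathcal G_a)\le1/(4J)$, while $\mathbb Q_a(\hat{\mathcal G}=\mathcal G_a)\ge3/4$. By the data processing inequality,

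$$\mathrm{KL}(\mathbb Q_a\|\mathbb Q_0)\ \ge\ \tfrac34\log(4J)-\log2\ \ge\ \tfrac14\log(4J)\ \ge\ \tfrac18\log d . \tag{7}$$

For $n$ independent windows, the left side equals $n\,\mathrm{KL}(\mathsf M_1\|\mathsf M_0)$. Let the perturbation tend to zero. If $w\le h$, the left side tends to zero, which contradicts (7) and proves (a). Otherwise, (6) and (7) give (b).

For (c), part (a) with $n=1$ gives $T>h$. For the other term, replace $\mathsf M_0,\mathsf M_1$ by the static systems whose only edge is $1\to2$ or $2\to1$, respectively, with weight $\beta=\sqrt{2\gamma}$. The first bound of Lemma 1 again exceeds $\gamma$. The divergence over $T$ steps is $T\beta^4/2=2\gamma^2T$. Steps 3 and 4 give $2\gamma^2T\ge\frac18\log d$. Combining the two bounds proves (c). ∎

#### A.1.10 Proof of Theorem 5

Consider two systems with the same window law. Let $\nu,\nu'$ be their noise laws and $\mathrm{pa},\mathrm{pa}'$ their parent maps.

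*The noise laws agree up to translation.* A parentless node of the first system has law $\nu$ at time 1. Its equation in the second system shows that $\nu=\nu'*\lambda$ for some probability law $\lambda$. Symmetrically, $\nu'=\nu*\lambda'$. The characteristic functions of $\lambda$ and $\lambda'$ thus have product $1$ near zero. Each has modulus $1$ there, so $\lambda$ is a point mass.

*Removing the noise.* Suppose $S\subseteq\mathrm{nd}(j)$ in both systems, and put $m_j=x_j-e_j$. In each system, $e_j$ is independent of $(x_S,m_j)$. Divide characteristic functions on the dense set where those of the noise are nonzero, and extend by continuity. This shows that the two laws of $(x_S,m_j)$ agree up to translation.

*A dichotomy.* If $S\supseteq\mathrm{pa}(j)$, then $(x_S,m_j)$ is a $C^1$ function of $(x_S,H_j)$. This function maps a space of dimension $w|S|+h$ into one of the larger dimension $w|S|+w$. Its image is Lebesgue-null, so the law of $(x_S,m_j)$ is singular.

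Suppose instead that $i\in\mathrm{pa}(j)\setminus S$. Given all states, the vector $x_{\mathrm{nd}(j)}$ has a density, because its coordinates are generated one at a time by adding fresh noise. Consider the $C^1$ map that replaces its block $x_i$ by $m_j$. The Jacobian determinant is $\prod_t\partial F_{jt}/\partial X_i[t]$, which is nonzero almost everywhere. So the image also has a density. Marginalizing and averaging over the states shows that $(x_S,m_j)$ is absolutely continuous.

Consequently, whenever $S$ consists of non-descendants of $j$ in both systems,

$$S\supseteq\mathrm{pa}(j)\iff S\supseteq\mathrm{pa}'(j). \tag{8}$$

*Induction.* Let $O$ be a proper subset of the nodes that is closed under taking parents in both graphs, starting from $O=\emptyset$. Choose $j\notin O$ with $\mathrm{pa}(j)\subseteq O$. Then (8) applies to every $S\subseteq O$. Taking $S=\mathrm{pa}(j)$ and then $S=\mathrm{pa}'(j)$ gives $\mathrm{pa}(j)=\mathrm{pa}'(j)$. Add $j$ to $O$ and continue. The two graphs are equal.

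*Sharpness.* For $w\le h$, take the unperturbed systems of Step 1 in A.1.9, adding isolated nodes if $d>3$. By (2) and Lemma 2(a), they have the form (3). Their noise is Gaussian, and every edge has a nonzero instantaneous coefficient. They have the same window law and different graphs. ∎
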